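# Almost Sure Behaviour of the Cross-Validated Window in Regression with the Rectangular Kernel

Claude

*Autonomous unpublished manuscript*

**Summary.** We follow the cross-validated window along one growing sample, in random-design regression with the rectangular kernel. The model is smooth, the errors have bounded conditional fourth moments, and the search is over windows of order $n^{-1/5}$. We show that a single Wiener process approximates the criterion near its minimum for all large $n$ at once, and that the window descends a random staircase determined by that process. Consequently its error obeys a law of the single logarithm, with an explicit constant, and almost every sample path reproduces the limiting distribution of that error.

## 1. Introduction

Suppose that independent copies $(X_1,Y_1),(X_2,Y_2),\ldots$ of a pair $(X,Y)$ arrive one at a time. After each arrival we estimate $\mu(x)=E(Y\mid X=x)$ by the Nadaraya–Watson estimator with rectangular kernel,

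$$\hat\mu_n(x\mid h)=\sum_{j\le n}Y_jI(|x-X_j|\le h/2)\Big/\sum_{j\le n}I(|x-X_j|\le h/2),$$

where $0/0=0$. Write $\hat\mu_{ni}$ for the estimator computed without the $i$th pair. On a compact interval $A$, the cross-validation criterion and the loss are

$$\alpha_n(h)=\frac1n\sum_{i\le n,\,X_i\in A}\{Y_i-\hat\mu_{ni}(X_i\mid h)\}^2,\qquad \beta_n(h)=\frac1n\sum_{i\le n,\,X_i\in A}\{\hat\mu_n(X_i\mid h)-\mu(X_i)\}^2 .$$

Let $\hat h_n$ minimise $\alpha_n$ among windows of order $n^{-1/5}$, and let $h_n$ be the asymptotically optimal nonrandom window. Hall [9] proved that $\hat h_n/h_n\to1$ in probability. We ask how the *sequence* $\hat h_1,\hat h_2,\ldots$ moves. Does it follow $h_n$ smoothly? How long does an error persist, and how large are the worst errors?

Under the smoothness and fourth moment conditions of Sect. 2, the answer is as follows. On the scale of its own error the window stands still for stretches of order $n^{14/15}$ observations, and then drops. Its error is therefore forgotten after the sample has grown by a vanishing fraction. The largest relative errors are of exact order $n^{-1/15}(\log n)^{1/3}$, and the excess loss accumulated up to time $n$ is almost surely asymptotic to a nonrandom multiple of $n^{1/15}$.

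Our starting point is a step in Hall's proof. The main quadratic term of $\alpha_n$ is a step function of $h$ with conditionally orthogonal jumps, and Hall uses this to bound it. Near $h_n$ the jumps come from pairs of design points whose distance is close to $h_n/2$. As $n$ grows, $h_n$ moves on to a disjoint set of pairs long before new data have appreciably altered the contribution of the old set. We show that these successive contributions fit together into one Wiener process.

Härdle and Marron [11] proved almost sure optimality, without a rate, for Hölder continuous kernels and errors with moments of every order. For smooth kernels and regular design, Härdle, Hall and Marron [10] found a normal limit for the window, with relative error of order $n^{-1/10}$. See [1] for random design and for averaging over subsamples. Steland [16] proved consistency results for cross-validation repeated over time. We know of no earlier exact almost sure rate for a cross-validated window, nor of a description of its fluctuations along the sample.

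The closest result in form is that of Maillard [14]. For trigonometric series density estimators he approximates hold-out and related criteria, at one sample size, by a convex function plus a time-changed Brownian motion. At one sample size our criterion likewise has the form familiar from Chernoff [3] and Kim and Pollard [13]. Its behaviour along the sequence is not that of the usual cube root estimators, however. Grenander's estimator at a point, for example, obeys a law of the *iterated* logarithm [4].

## 2. Results

Let $f$ be the density of $X$, and put $\sigma^2(x)=\operatorname{var}(Y\mid X=x)$, $\gamma=f'\mu'+\frac12f\mu''$ and

$$c_1=\int_A\sigma^2,\qquad c_2=\frac1{144}\int_A\gamma^2/f,\qquad c_3=\int_A\sigma^4 .$$

We make the following assumption.

**(C)** On a bounded open interval $A'\supset A$, the density $f$ exists and is bounded away from zero, the functions $f'$, $\mu''$ and $\sigma^2$ are Lipschitz, and $E[\{Y-\mu(X)\}^4\mid X=x]$ is bounded. Moreover $c_1c_2\ne0$.

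The moment condition is that of [9]. We ask a little less of $f$, and more of $\mu$ and $\sigma^2$.

The asymptotic risk $J_n(h)=c_1(nh)^{-1}+c_2h^4$ is least at $h_n=(c_1/4c_2)^{1/5}n^{-1/5}$. Fix $0<\eta<(c_1/4c_2)^{1/5}<\lambda$, and let $\hat h_n$ be any measurable minimiser of $\alpha_n$ over $H_n=[\eta n^{-1/5},\lambda n^{-1/5}]$. Define

$$\kappa=\frac{32c_3}{25c_1^2},\qquad r_n=(\kappa h_n)^{1/3},\qquad q_n=\frac{5c_1r_n^2}{2h_n},\qquad Z_n=\frac{\hat h_n-h_n}{r_nh_n}.$$

We measure both windows and time on the scale

$$T(h)=3(\kappa h)^{-1/3},\qquad t_n=T(h_n)=3/r_n .$$

Both $t_n$ and $q_n$ are constant multiples of $n^{1/15}$.

For a two-sided standard Wiener process $W$, let $V(a)$ be the largest minimiser of $(t-a)^2+W(t)$ over real $t$. This is Groeneboom's process [7, 8]. It is a nondecreasing step function, and $\zeta(a)=V(a)-a$ is stationary. The variable $Z=V(0)$ has Chernoff's distribution, which is continuous and symmetric, and by [7]

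$$P(Z>x)=\exp\{-(\tfrac23+o(1))x^3\}\qquad\text{as }x\to\infty. \tag{2.1}$$

**Theorem 1.** *Under* (C), *the data and a Wiener process $W$ can be defined on one probability space so that, almost surely,*

$$nq_n^{-1}\{\alpha_n(h)-\alpha_n(h_n)\}=\{T(h)-t_n\}^2+W(T(h))-W(t_n)+O(n^{-1/120}\log^2n) \tag{2.2}$$

*uniformly in $|T(h)-t_n|\le\log n$. Furthermore, with $\epsilon_n=n^{-1/250}$, almost surely for all large $n$,*

$$V(t_n-\epsilon_n)-\epsilon_n\le T(\hat h_n)\le V(t_n+\epsilon_n)+\epsilon_n. \tag{2.3}$$

The process $W$ does not depend on $n$, so (2.3) confines the whole path of the window to a shrinking neighbourhood of one staircase. It does allow the window to switch back and forth while $t_n$ is within $\epsilon_n$ of a jump of $V$. We do not claim that the exponents $1/120$ and $1/250$ are best possible.

**Corollary.** *Under* (C), *the finite-dimensional distributions of the process*

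$$x\mapsto(\hat h_{[n+5xnr_n]}-h_n)/(r_nh_n)$$

*converge to those of $-V$. If $(n'-n)/n^{14/15}\to\infty$, then $(Z_n,Z_{n'})$ converges in distribution to a pair of independent copies of $Z$.*

The next theorem gives the exact almost sure rate. Errors of the extreme size, and of both signs, eventually occur during every doubling of the sample. Put $\beta_n^*=\inf_{h\in H_n}\beta_n(h)$.

**Theorem 2.** *Under* (C), *almost surely and for either sign,*

$$\lim_{n\to\infty}(\log n)^{-1/3}\max_{n/2<m\le n}(\pm Z_m)=10^{-1/3}.$$

*Moreover, almost surely,*

$$\limsup_{n\to\infty}\frac{\pm(\hat h_n/h_n-1)}{(h_n\log n)^{1/3}}=\Big(\frac{16c_3}{125c_1^2}\Big)^{1/3},\qquad \limsup_{n\to\infty}\frac{\beta_n(\hat h_n)/\beta_n^*-1}{(h_n\log n)^{2/3}}=2\Big(\frac{16c_3}{125c_1^2}\Big)^{2/3}.$$

For standardised sample means, ordinary averages along one path do not recover the limit law, and logarithmic averages are used instead [2]. For the window, ordinary averages suffice.

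**Theorem 3.** *Assume* (C). *If $\psi$ is continuous and of polynomial growth, and $p>-1$, then almost surely*

$$\sum_{m\le n}m^p\psi(Z_m)\Big/\sum_{m\le n}m^p\to E\psi(Z). \tag{2.4}$$

*The following statements also hold almost surely.*

(a) $n^{-1}\#\{m\le n:Z_m\le x\}\to P(Z\le x)$ *for every $x$.*

(b) $\sum_{m\le n}\{\beta_m(\hat h_m)-\beta_m^*\}\sim16(c_3/c_1)E(Z^2)\,t_n$.

(c) *The window $\bar h_n=n^{-1}\sum_{m\le n}(m/n)^{1/5}\hat h_m$ satisfies $\bar h_n/h_n-1=o(n^{-1/15})$.*

Thus the rescaled average of past windows converges faster than the current window. We do not determine its exact rate.

## 3. Proofs

Put $\Delta_i=\{Y_i-\mu(X_i)\}I(X_i\in A')$. Observations outside $A'$ play no part when $n$ is large. Let $w_i=1/f(X_i)$ if $X_i\in A$, and $w_i=0$ otherwise, and write $\nu=n^{4/5}$.

Except in the coupling at the end of (II) and in statements about $W$, we argue conditionally on the whole design $X_1,X_2,\ldots$. We write $E'$ for conditional expectation and $\sigma_i^2=E'\Delta_i^2$. Constants $C$ may depend on the design, and order symbols hold almost surely. The norm $\|\cdot\|$ is Euclidean for vectors and Hilbert–Schmidt for matrices.

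The central quantity is

$$U_n(h)=\sum_{j<i\le n}(w_i+w_j)\Delta_i\Delta_jI(2|X_i-X_j|\le h).$$

Part (I) reduces the criterion to a parabola plus an increment of $U_n$. Part (II) constructs $W$, part (III) proves Theorem 1, and part (IV) derives the other results. We need two preliminary estimates.

**Lemma 1.** *Almost surely, uniformly over intervals $I\subset A'$,*

$$\#\{i\le n:X_i\in I\}=n\int_If+O\{(n|I|\log n)^{1/2}+\log n\}.$$

*Proof.* Apply Bernstein's inequality and the Borel–Cantelli lemma to the $O(n^2)$ intervals with ends on a grid of mesh $1/n$. Approximate other intervals from within and without. ∎

**Lemma 2.** *For each $n$ let there be given at most $n^C$ vectors $v$, sets $I$ and arrays $B$, depending only on the design, with indices at most $2n$. Let $L,R\ge n^{7/10}$, these numbers being allowed to vary with the set or array. Then, uniformly:*

(a) $\sum v_i\Delta_i=O\{(n\log n)^{1/2}\}$ *if all $|v_i|\le1$;*

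(b) $\sum_{i\in I}\Delta_i^2=O(L)$ *if $I$ has at most $L$ elements;*

(c) $\sum_{j<i}B_{ij}\Delta_i\Delta_j=O\{(RL)^{1/2}\log n\}$ *if all $|B_{ij}|\le1$ and $B$ has at most $R$ nonzero rows, each with at most $L$ nonzero entries.*

*Proof.* The moment condition gives $\max_{i\le2n}|\Delta_i|\le n^{1/3}$ for all large $n$. Bernstein's inequality for the variables $\Delta_i^2I(|\Delta_i|\le n^{1/3})$ then yields (b), because $n^{2/3}\log n=o(L)$.

Let $\tilde\Delta_i$ be $\Delta_iI(|\Delta_i|\le n^{1/3})$ minus its conditional mean, which is $O(n^{-1})$. As vectors of length $2n$, we have $\|\Delta-\tilde\Delta\|=O(n^{-1/2})$ and $\|\Delta\|=O(n^{1/2})$. Since $\|B\|\le(RL)^{1/2}$, it suffices to prove (a) and (c) for $\tilde\Delta$.

Consider a linear form in at most $L$ of the $\tilde\Delta_i$, with coefficients bounded by 1. By Bernstein's inequality its modulus exceeds $z=C_1(L\log n)^{1/2}$ with probability at most $n^{-C_2}$, where $C_2$ can be made arbitrarily large by the choice of $C_1$. This gives (a). It also shows that eventually all the sums $P_i=\sum_{j<i}B_{ij}\tilde\Delta_j$ satisfy $|P_i|\le z$.

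The martingale $\sum_i\tilde\Delta_iP_iI(|P_i|\le z)$ has increments bounded by $2n^{1/3}z$ and total conditional variance at most $CRz^2$. The martingale form of Bernstein's inequality [5] bounds it in the same way by $Cz(R\log n)^{1/2}$. This proves (c). ∎

**(I) Expansion of the criterion.** Put $\delta=h/h_n-1$. We shall show that, uniformly in $h\in H_n$,

$$n\{\alpha_n(h)-\alpha_n(h_n)\}=n\{J_n(h)-J_n(h_n)\}-\frac{2\{U_n(h)-U_n(h_n)\}}{nh_n}+O\{(1+n^{1/10}|\delta|)\log n\}, \tag{3.1}$$

$$n\{\beta_n(h)-\beta_n(h_n)\}=n\{J_n(h)-J_n(h_n)\}+O\{(1+n^{1/10}|\delta|)\log n\}. \tag{3.2}$$

The functions $\alpha_n$, $\beta_n$ and $U_n$ are right continuous and constant between the points $2|X_i-X_j|$. It is therefore enough to consider those points, together with $h_n$, $\eta n^{-1/5}$ and the multiples of $1/n$ in $H_n$. There are $O(n^2)$ of them, so Lemma 2 applies.

For $X_i\in A$, let $D_i$ be the number of $j\le n$, $j\ne i$, with $2|X_i-X_j|\le h$, and put $S_{ij}=1/D_i$ for these $j$. All other entries of the matrix $S=S(h)$ are zero. Put $b_i=\sum_jS_{ij}\{\mu(X_j)-\mu(X_i)\}$ and $M=S^TS$. With $\Delta=(\Delta_1,\ldots,\Delta_n)^T$,

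$$n\alpha_n(h)=\sum_{X_i\in A}\Delta_i^2+\|b+S\Delta\|^2-2b^T\Delta-2\Delta^TS\Delta. \tag{3.3}$$

Lemma 1 gives

$$D_i=nhf(X_i)\{1+O(n^{-1/5})\}. \tag{3.4}$$

(I.i) *The bias.* For $x\in A$, Taylor expansion gives

$$\int_{-h/2}^{h/2}\{\mu(x+u)-\mu(x)\}f(x+u)\,du=h^3\gamma(x)/12+O(h^4).$$

Write $\mu(X_j)-\mu(x)$ as an integral of $\mu'$ and apply Lemma 1. This shows that the corresponding sum over the sample differs from $n$ times the integral by $O\{h(\nu\log n)^{1/2}\}$. Hence

$$b_i=h^2w_i\gamma(X_i)/12+O(n^{-3/5}\log n). \tag{3.5}$$

The law of the iterated logarithm for $\sum w_i^2\gamma^2(X_i)$ now gives $\|b\|^2=nc_2h^4+O(\log n)$.

(I.ii) *The diagonal of $M$.* By Lemma 1 and (3.4), $M_{jj}=w_j/(nh)+O(n^{-1})$ unless $X_j$ is within $h$ of an end of $A$. There are $O(\nu)$ exceptional indices, and for them $M_{jj}=O(\nu^{-1})$. Lemma 2(b) and the law of the iterated logarithm for $\sum w_j\Delta_j^2$ give

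$$\sum_jM_{jj}\Delta_j^2=c_1/h+O(1).$$

(I.iii) *The slowly varying random terms.* Put $e=|\delta|+n^{-1/5}\log n$. Every row and column of $S(h)-S(h_n)$ has $O(\nu)$ nonzero entries. At most $O(\nu e)$ of these are of size $O(\nu^{-1})$, and the rest are $O(e/\nu)$. It follows that $M(h)-M(h_n)$ has entries $O(e/\nu)$, with $O(\nu)$ nonzero entries in each row. Using (3.5), the entries of $b$ and of $S^Tb$ change by $O(n^{-2/5}e)$ between $h_n$ and $h$.

By Lemma 2, each of

$$b^T\Delta,\qquad b^TS\Delta,\qquad\sum_{i\ne j}M_{ij}\Delta_i\Delta_j$$

therefore changes by $O(en^{1/10}\log n)$ between $h_n$ and $h$. The same argument shows that each is itself $O(n^{1/10}\log n)$.

(I.iv) *The rough term.* By (3.4), each nonzero entry $S_{ij}$ equals $w_i/(nh_n)+O(e/\nu)$. Lemma 2(c) gives

$$\Delta^TS\Delta=U_n(h)/(nh_n)+O(en^{1/10}\log n).$$

Substituting (I.i)–(I.iv) in (3.3) proves (3.1).

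For $X_i\in A$ we have $\hat\mu_n(X_i\mid h)-\mu(X_i)=\{D_i(b+S\Delta)_i+\Delta_i\}/(D_i+1)$. This vector is within $O(n^{-3/10})$ in norm of $b+S\Delta$, whose norm is $O(n^{1/10})$. Hence $n\beta_n(h)=\|b+S\Delta\|^2+o(1)$. This proves (3.2), and also that $n\beta_n(h_n)\sim nJ_n(h_n)=5c_1/(4h_n)$.

(I.v) *Localisation.* We have

$$n\{J_n(h)-J_n(h_n)\}=\frac{c_1}{h_n}\Big\{\frac1{1+\delta}+\frac{(1+\delta)^4}4-\frac54\Big\}=\frac{c_1}{h_n}\Big\{\frac52\delta^2+O(|\delta|^3)\Big\}, \tag{3.6}$$

and this is at least $n^{1/5}\delta^2/C$ on $H_n$. Lemma 2(c), with $R=n$ and $L=C(\nu|\delta|+n^{7/10})$, bounds the term involving $U_n$ in (3.1) by $O\{(n^{1/10}|\delta|^{1/2}+n^{1/20})\log n\}$. Since $\alpha_n(\hat h_n)\le\alpha_n(h_n)$, it follows that

$$Z_n=O(\log^{2/3}n),\qquad T(\hat h_n)=t_n(1+r_nZ_n)^{-1/3}=t_n-Z_n+o(1). \tag{3.7}$$

Let $h(t)=27/(\kappa t^3)$ be the inverse of $T$, and put $p_n=nh_nq_n/2$. The constant $\kappa$ was chosen so that

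$$p_n^2=2c_3n^2r_nh_n=2c_3n^2|h'(t_n)|. \tag{3.8}$$

In particular $p_n\asymp n^{13/15}$. If $h=h(t)$ and $|t-t_n|\le\log n$, then $\delta=-r_n(t-t_n)+O(r_n^2\log^2n)$. Thus (3.1) and (3.6) give, uniformly in such $t$,

$$nq_n^{-1}\{\alpha_n(h(t))-\alpha_n(h_n)\}=(t-t_n)^2+p_n^{-1}\{U_n(h_n)-U_n(h(t))\}+O(n^{-1/30}\log^2n). \tag{3.9}$$

**(II) Construction of $W$.** We cut the axis of windows into short intervals, and examine each interval only at the time when $h_n$ reaches it. For $k\ge1$ put

$$\tau_k=k^{4/5},\qquad d_k=\tau_{k+1}-\tau_k,\qquad I_k=(h(\tau_{k+1}),h(\tau_k)].$$

Let $\ell_k$ be the length of $I_k$, and let $n_k$ be the least $n$ with $t_n\ge\tau_k$. Then

$$d_k\asymp k^{-1/5},\qquad n_k\asymp k^{12},\qquad\ell_k\asymp k^{-17/5},\qquad n_k\ell_k\asymp n_k^{43/60}.$$

Define

$$Q_k=\sum_{j<i\le n_k}(w_i+w_j)\Delta_i\Delta_jI(2|X_i-X_j|\in I_k).$$

Its conditional variance is

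$$v_k^2=\frac12\sum_{i\le n_k}\sum_{j\le n_k}(w_i+w_j)^2\sigma_i^2\sigma_j^2I(2|X_i-X_j|\in I_k).$$

Suppose $X_i\in A$ is at distance more than $h(\tau_k)$ from the ends of $A$. By Lemma 1 and (C), the inner sum is then $n_k\ell_k\{4\sigma^4(X_i)/f(X_i)+O(n_k^{-1/5})\}$. For the $O(n_k^{4/5})$ points near the ends it is $O(n_k\ell_k)$, and for all other points it vanishes. Summing over $i$,

$$v_k^2=2c_3n_k^2\ell_k\{1+O(n_k^{-1/5})\}. \tag{3.10}$$

Put $\xi_k=Q_k/v_k$, or $0$ if $v_k=0$. Let $N_1',N_2',\ldots$ be independent standard normal variables, independent of the data, and set

$$s_k=k^{-1/5},\qquad\xi_k'=(\xi_k+s_kN_k')/(1+s_k^2)^{1/2}.$$

**Lemma 3.** *The total variation distance between the law of $(\xi_k')_{k\ge K}$ and that of a sequence of independent standard normal variables tends to zero as $K\to\infty$.*

The proof uses Gaussian smoothing, as in Yurinskii's coupling [18], and the combination of Lindeberg replacement with Gaussian integration by parts found in [15]. We need bounds which remain summable over infinitely many coordinates.

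*Proof.* Fix the design, and take $K$ large. For $k\ge K$ we may write $\xi_k=\sum_{j<i}a^k_{ij}\Delta_i\Delta_j$, where $a^k$ is symmetric with zero diagonal and vanishes unless $i,j\le n_k$. By (3.10) and Lemma 1,

$$|a_{ij}^k|\le Cn_k^{-1}\ell_k^{-1/2},\qquad\text{and each row has at most }Cn_k\ell_k\text{ nonzero entries.} \tag{3.11}$$

Restrict $k$ for the moment to a finite range $K\le k\le K'$. For a Borel set $B$ in the corresponding Euclidean space, let $F(x)=P(x+N'\in B)$. Differentiating the normal density shows that, for every vector $u$ and matrix $\Lambda$,

$$\Big|\sum_{k,l}\Lambda_{kl}\partial_{kl}F(x)\Big|\le E|N'^T\Lambda N'-\operatorname{tr}\Lambda|\le2^{1/2}\|\Lambda\|,\qquad|\partial_u^3F(x)|\le C\|u\|^3. \tag{3.12}$$

The constant here is absolute. We evaluate $F$ at the vector $(\xi_k/s_k)$.

First replace the $\Delta_i$, one at a time, by $\sigma_iG_i$, where the $G_i$ are independent standard normal variables. The argument of $F$ is affine in the $i$th variable, with a slope $u_i$ which is independent of that variable. The $k$th coordinate of $u_i$ vanishes if $n_k<i$. Otherwise, by (3.11) and the moment condition, its fourth moment is at most $C(n_ks_k^2)^{-2}$. Minkowski's inequality for $\|u_i\|^2$ gives

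$$E'\|u_i\|^3\le C\Big(\sum_{k\ge K,\ n_k\ge i}k^{-58/5}\Big)^{3/2}\le C\max(K^{12},i)^{-53/40}.$$

The first two moments of $\Delta_i$ and $\sigma_iG_i$ agree. By Taylor's formula and (3.12), all the replacements together change $E'F$ by at most $C\sum_iE'\|u_i\|^3\le CK^{-39/10}$.

We are left with the forms $\xi_k^\circ=G^TA_kG$, where $A_k$ has entries $\frac12\sigma_ia^k_{ij}\sigma_j$. The intervals $I_k$ are disjoint, so these matrices have disjoint supports, and $2\operatorname{tr}(A_kA_l)=I(k=l)$. Put $\Gamma_{kl}=2G^TA_kA_lG$, so that $E'\Gamma_{kl}=I(k=l)$. Since $\operatorname{tr}A_k=0$, integration by parts gives

$$E'\{\xi_k^\circ\phi(\xi^\circ)\}=\sum_lE'\{\Gamma_{kl}\,\partial_l\phi(\xi^\circ)\}$$

for smooth $\phi$ with bounded derivatives.

Let $N$ be a further independent standard normal vector. For $0\le\theta\le1$, let $x_\theta$ have coordinates $\{\theta^{1/2}\xi_k^\circ+(1-\theta)^{1/2}N_k\}/s_k$. By the last identity and (3.12),

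$$\Big|\frac d{d\theta}E'F(x_\theta)\Big|=\frac12\Big|E'\sum_{k,l}\frac{\Gamma_{kl}-E'\Gamma_{kl}}{s_ks_l}\,\partial_{kl}F(x_\theta)\Big|\le\Big(\sum_{k,l}\frac{\operatorname{var}\Gamma_{kl}}{s_k^2s_l^2}\Big)^{1/2}. \tag{3.13}$$

The operator norm of $A_k$ is at most its largest absolute row sum, which is $O(\ell_k^{1/2})$ by (3.11). As $\|A_k\|^2=\frac12$, we obtain $\|A_k^2\|\le C\ell_k^{1/2}$. Hence

$$\operatorname{var}\Gamma_{kl}\le8\|A_kA_l\|^2=8\operatorname{tr}(A_k^2A_l^2)\le C(\ell_k\ell_l)^{1/2}.$$

The right side of (3.13) is therefore at most

$$C\sum_{k\ge K}\ell_k^{1/2}s_k^{-2}\le C\sum_{k\ge K}k^{-13/10}\le CK^{-3/10}.$$

These bounds depend neither on $B$ nor on $K'$. Thus the conditional law of $(\xi_k/s_k+N_k')_{k\ge K}$ is within $CK^{-3/10}$, in total variation, of the law of $(N_k/s_k+N_k')_{k\ge K}$. The latter law does not involve the design. Rescaling the coordinates, and averaging over the design by bounded convergence, completes the proof. ∎

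We now use Goldstein's coupling theorem ([6]; see also [17, Chap. 4]). Given two real random sequences, suppose that the total variation distance between the laws of their tails from index $K$ tends to zero as $K\to\infty$. The theorem states that they have a coupling in which, almost surely, they agree from some index onwards.

By Lemma 3, we may therefore enlarge the probability space so that it carries independent standard normal variables $N_k$ with $N_k=\xi_k'$ for all large $k$. Both $N_k$ and $N_k'$ are $O(\log^{1/2}k)$, and so

$$\xi_k=N_k+O(k^{-1/5}\log^{1/2}k). \tag{3.14}$$

After a further enlargement, let $W$ be a two-sided Wiener process such that $W(\tau_{k+1})-W(\tau_k)=d_k^{1/2}N_k$ for all $k\ge1$.

**(III) Proof of Theorem 1.** Suppose $t_n\le t\le t_n+\log n$; the case $t<t_n$ is the same with signs reversed. Let $\mathcal K$ be the set of $k$ such that $[\tau_k,\tau_{k+1}]\subset[t_n,t]$. It has $O(n^{1/60}\log n)$ elements, and for each of them $k\asymp n^{1/12}$ and $n_k-n=O(n^{14/15}\log n)$.

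The difference between $U_n(h_n)-U_n(h(t))$ and $\sum_{k\in\mathcal K}Q_k$ consists of two quadratic forms. As $t$ varies, each takes only $O(n^2)$ different arrays of coefficients.

The first comes from the incomplete intervals at the ends of $(h(t),h_n]$. Lemma 2(c) applies with $R=n$ and $L=Cn^{43/60}$, and gives the bound $O(p_nn^{-1/120}\log n)$.

The second comes from pairs $j<i$ with $2|X_i-X_j|\in I_k$ for some $k\in\mathcal K$, and with $i$ between $n$ and $n_k$. Here we may take $R=Cn^{14/15}\log n$ and $L=Cn^{11/15}\log n$, obtaining $O(p_nn^{-1/30}\log^2n)$.

By (3.8) and (3.10), $v_k/p_n=d_k^{1/2}\{1+O(n^{-1/15}\log n)\}$ for $k\in\mathcal K$. Together with (3.14) this gives

$$Q_k/p_n=W(\tau_{k+1})-W(\tau_k)+O(n^{-1/40}\log^{1/2}n).$$

The oscillation of $W$ over $[\tau_k,\tau_{k+1}]$ is $O\{(d_k\log k)^{1/2}\}$. Summing over $\mathcal K$, we conclude that

$$p_n^{-1}\{U_n(h_n)-U_n(h(t))\}=W(t)-W(t_n)+O(n^{-1/120}\log^2n).$$

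With (3.9), this proves (2.2).

Since $V$ is monotone, $\zeta(j)-1\le\zeta(a)\le\zeta(j+1)+1$ for $j\le a\le j+1$. Hence (2.1) and the Borel–Cantelli lemma give

$$\limsup_{a\to\infty}|\zeta(a)|\big/(\tfrac32\log a)^{1/3}\le1. \tag{3.15}$$

Put $\hat t=T(\hat h_n)$ and $v=V(t_n+\epsilon_n)$. By (3.7) and (3.15), both eventually lie within $\log n$ of $t_n$. In particular $h(v)\in H_n$. From (2.2) and the definition of $\hat h_n$,

$$(\hat t-t_n)^2+W(\hat t)\le(v-t_n)^2+W(v)+o(\epsilon_n^2).$$

From the definition of $v$,

$$(v-t_n-\epsilon_n)^2+W(v)\le(\hat t-t_n-\epsilon_n)^2+W(\hat t).$$

Adding these inequalities gives $2\epsilon_n(\hat t-v)\le o(\epsilon_n^2)$, and so the upper bound in (2.3). The lower bound follows in the same way from $v=V(t_n-\epsilon_n)$. ∎

**(IV) The remaining results.** These concern only the law of the data, so we may work on the space of Theorem 1. Fix $\epsilon>0$. By (2.3), (3.7) and the monotonicity of $V$, for all large $n$,

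$$\zeta(a-\epsilon)-2\epsilon\le-Z_n\le\zeta(a+\epsilon)+2\epsilon\qquad\text{whenever }|a-t_n|\le\epsilon/2. \tag{3.16}$$

The interval in (3.16) contains $\zeta(a)$, shrinks as $\epsilon$ decreases, and has expected length $4\epsilon$.

We also need the excess loss. By (3.2) and (3.6),

$$n\{\beta_n(h)-\beta_n(h_n)\}\ge n^{1/5}\delta^2/C-O\{(1+n^{1/10}|\delta|)\log n\}\ge-O(\log^2n)$$

on $H_n$. The same two formulae at $h=\hat h_n$, together with (3.7), now give

$$n\{\beta_n(\hat h_n)-\beta_n^*\}=q_n\{Z_n^2+o(1)\},\qquad n\beta_n^*\sim5c_1/(4h_n)=q_n/(2r_n^2). \tag{3.17}$$

(IV.i) *The Corollary.* By (3.16), $Z_n+\zeta(a_n)\to0$ in probability whenever $a_n$ is nonrandom and $a_n-t_n\to0$. If $n'=[n+5xnr_n]$, then $t_{n'}-t_n\to x$ and $h_{n'}/h_n=1-xr_n+o(r_n)$. Therefore

$$(\hat h_{n'}-h_n)/(r_nh_n)=-\zeta(t_n+x)-x+o_p(1),$$

and the first assertion follows from stationarity.

Let $\zeta_L(a)$ be the minimiser of $s^2+W(a+s)-W(a)$ over $|s|\le L$. It equals $\zeta(a)$ except on an event of probability $P(|Z|>L)$, and its values at points at least $2L$ apart are independent. The second assertion follows, because its hypothesis implies $t_{n'}-t_n\to\infty$. ∎

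(IV.ii) *Theorem 2.* Since $\frac32\log t_n\sim\frac1{10}\log n$, the upper bound follows from (3.15) and (3.16).

For the lower bound, fix $2^{-1/15}<\rho<1$ and $0<\theta<1$. For a large integer $j$, put $L=\log j$ and $x_j=\{\frac32(1-\theta)\log j\}^{1/3}$. Choose at least $j/(C\log j)$ points $a$ in $[\rho j,j]$, at spacing $2L$. By (2.1),

$$P\{\zeta_L(a)\ne\zeta(a)\}\le j^{-4},\qquad P\{\zeta_L(a)>x_j\}\ge j^{-1+\theta/2}.$$

The probability that $\zeta(a)\le x_j$ at all the chosen points is thus at most

$$j^{-3}+\exp\{-j^{\theta/2}/(C\log j)\},$$

which is summable. So for all large $j$ there is an $a\in[\rho j,j]$ with $\zeta(a)>x_j$.

Take $j=[t_n]-2$. As $t_m-t_{m-1}\to0$, there is an $m$ with $|t_m-a-1|\le\frac12$, and for large $n$ it lies in $(n/2,n]$. By (3.16) with $\epsilon=1$, we have $-Z_m\ge x_j-2$. The other sign is treated symmetrically. Letting $\theta\to0$ proves the first assertion. The other two follow from the definition of $Z_n$, from (3.17), and from $\kappa/10=16c_3/(125c_1^2)$. ∎

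(IV.iii) *Theorem 3.* The process $\zeta$ is a function of the shifted increments of $W$, and hence is ergodic. Let $\omega_\epsilon(a)$ be the oscillation of $z\mapsto\psi(-z)$ over the interval in (3.16). This process is also stationary and ergodic. By (2.1) and dominated convergence, $E\omega_\epsilon(0)\to0$ as $\epsilon\to0$.

For large $m$ and $t_{m-1}<a\le t_m$, (3.16) gives $|\psi(Z_m)-\psi(-\zeta(a))|\le\omega_\epsilon(a)$. Apply the ergodic theorem, let $\epsilon\to0$, and use the symmetry of $Z$. With $t_0=0$, we obtain

$$t_n^{-1}\sum_{m\le n}(t_m-t_{m-1})\psi(Z_m)\to E\psi(Z).$$

Now $t_m-t_{m-1}$ is a constant multiple of $m^{-14/15}\{1+O(m^{-1})\}$, and by (3.7) $\psi(Z_m)$ is bounded by a power of $\log m$. Therefore

$$\sum_{m\le n}m^{-14/15}\{\psi(Z_m)-E\psi(Z)\}=o(n^{1/15}).$$

Summation by parts gives (2.4) for every $p>-1$.

For (a), take $p=0$ and a countable convergence-determining family of bounded continuous functions. For (b), combine (3.17) with (2.4) for $p=-14/15$ and $\psi(z)=z^2$, and note that

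$$\sum_{m\le n}q_m/m\sim15q_n=16(c_3/c_1)t_n.$$

For (c), observe that $\bar h_n/h_n-1=n^{-1}\sum_{m\le n}r_mZ_m$, and apply (2.4) with $p=-1/15$ and $\psi(z)=z$, for which the limit is $EZ=0$. ∎
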